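\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}\newcommand{\bt}{\mathbf{t}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
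\newcommand{\bz}{\mathbf{z}}\newcommand{\one}{\mathbf{1}}
\newcommand{\brho}{\boldsymbol{\rho}}\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\cI}{\mathcal{I}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cX}{\mathcal{X}}

\title{X-LSEMINK: A Quadratically Convergent Newton-Krylov Method for
Log-Sum-Exp Minimization Without a Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper strengthens the convergence theorem for LSEMINK, the modified Newton-Krylov method of Kan, Nagy, and Ruthotto for log-sum-exp minimization. That theorem gives no rate and assumes that a minimizer exists. The assumption fails for logistic regression with fully or partially separable data and for the duals of entropy maximization problems with boundary marginals. We assume only that the objective is bounded from below. First, we prove that LSEMINK converges globally at a linear rate if its linear systems are solved to any fixed relative residual below one and its Armijo parameter is below one half. Second, we show that without a minimizer no choice of the shift parameters gives a superlinear rate. Third, we overcome this barrier by an extrapolation step that costs three additional Krylov solves. The resulting method, X-LSEMINK, keeps the global linear rate, and its function values converge Q-quadratically on every problem that is bounded from below. On a fixed problem it reaches accuracy $\varepsilon$ in $\log_2\log(1/\varepsilon)+O(1)$ iterations, compared with the $O(\log(1/\varepsilon))$ bound for interior-point methods. It is matrix-free and does not need to know whether a minimizer exists.
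\end{abstract}

\section{Introduction}\label{sec:intro}
The subject of this paper is the problem
\begin{equation}\label{eq:f}
f_*=\inf_{\bx\in\R^n}f(\bx),\qquad
f(\bx)=\sum_{k=1}^N w_k\left[\log\left(\one^\top\exp(\bJ_k\bx+\bb_k)\right)-\bc_k^\top\bJ_k\bx\right],
\end{equation}
with linear models $\bJ_k\in\R^{m\times n}$, vectors $\bb_k,\bc_k\in\R^m$, and weights $w_k>0$. It includes multinomial logistic regression (MLR), unconstrained geometric programming, matrix scaling, and the dual of entropy maximization. If $\bp_k=\bp_k(\bx)$ denotes the softmax of $\bJ_k\bx+\bb_k$, then
\[
\nabla f(\bx)=\sum_k w_k\bJ_k^\top(\bp_k-\bc_k),\qquad
\nabla^2f(\bx)=\sum_k w_k\bJ_k^\top\bH_k\bJ_k,\qquad
\bH_k=\operatorname{diag}(\bp_k)-\bp_k\bp_k^\top .
\]

Kan, Nagy, and Ruthotto~\cite{KNR} introduced LSEMINK for~\eqref{eq:f}. It shifts the Hessian by an adaptive multiple of $\bM=\sum_kw_k\bJ_k^\top\bJ_k$ and solves the shifted system approximately by conjugate gradients (CG). Their main theorem states that the iterates converge to a minimizer if the infimum is attained. However, the infimum is often finite and not attained. In MLR, this happens as soon as one class can be linearly separated from the others. It also happens in the small-scale experiment of~\cite{KNR}, where the data are fitted perfectly. Every minimizing sequence is then unbounded, and the Hessian degenerates along it.

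Newton-type methods with global rates have been derived from the quasi-self-concordance of $f$~\cite{Bach}. Karimireddy, Stich, and Jaggi~\cite{KSJ} proved linear convergence of a trust-region method. Doikov~\cite{Doikov}, whose work is the closest to ours, showed that a shift proportional to the gradient norm needs $O(\omega D_0\log(1/\varepsilon))$ exact solves to reach accuracy $\varepsilon$. Here $\omega$ is the quasi-self-concordance constant and $D_0$ is the diameter of the initial sublevel set. He also proved local quadratic convergence to a minimizer. Semenov, Jaggi, and Doikov~\cite{SJD} extended the global analysis to approximate Hessians and gradient-dominated functions, and acceleration improves the dependence on the distance to a solution to the power $2/3$~\cite{Carmon,Doikov}. Without a minimizer, however, $D_0$ is infinite and the local theory does not apply.

Several other methods have been analyzed without a minimizer. Boosting~\cite{MRS,Telgarsky}, gradient descent~\cite{JT}, and Sinkhorn's algorithm~\cite{Wang} have errors of order $1/i$ after $i$ steps, up to logarithmic factors, on the respective classification and scaling problems. Much faster rates hold for fully separable data~\cite{AS,MB}, where the loss can be made arbitrarily small by rescaling one separating vector. This is no longer possible under partial separation. For $N=1$ and finite $f_*$, the interior-point method of B\"urgisser, Li, Nieuwboer, and Walter~\cite[Theorem~1.9]{BLNW} takes $O(\sqrt m\log(1/\varepsilon))$ iterations as $\varepsilon\to0$, given a lower bound on the facet gap of the Newton polytope.

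Another approach is to first identify and delete the exponentials that vanish in the limit, which leaves a problem with a minimizer. Geyer~\cite{Geyer} does this by repeated linear programming, with explicit access to the linear models. Eck and Geyer~\cite{EG} use approximate null vectors of the Hessian at a nearly optimal point. This requires an eigenvalue threshold below an unknown spectral gap.

In this paper, we remove the attainment assumption from the theorem of~\cite{KNR} and determine how fast LSEMINK converges when $f_*$ is finite. With a fixed cap on the number of CG steps, the worst-case error is of order exactly $1/i$. If CG reaches any fixed relative residual below one, the rate is linear, and without a minimizer it cannot be superlinear. Our main contribution is X-LSEMINK, which adds an extrapolation step and converges \emph{quadratically} whenever $f_*$ is finite. To our knowledge, this is the first superlinear rate for a Newton-type method on the whole class~\eqref{eq:f} that needs no prior reduction of the problem. The gain over earlier work lies in the hypotheses and in the dependence on $\varepsilon$. Our constants depend on the problem, and we do not claim a better dependence on its conditioning than accelerated or interior-point methods have.

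Section~\ref{sec:method} describes the two methods. Section~\ref{sec:proof} contains the main theorem and its proof. Section~\ref{sec:lower} gives two lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{X-LSEMINK}\label{sec:method}
All norms are Euclidean or spectral. Given the initial guess $\bx_0$, we write
\[
F(\bx)=f(\bx)-f_*,\qquad G(\bx)=\|\nabla f(\bx)\|,\qquad L(\bx)=1+\|\bx-\bx_0\|.
\]
Each iteration begins with the LSEMINK step of~\cite{KNR}. It applies CG, started at zero, to
\begin{equation}\label{eq:newton}
\bB_i\Delta\bx_i=-\nabla f(\bx_i),\qquad \bB_i=\nabla^2f(\bx_i)+\beta_i\bM .
\end{equation}
CG stops after $r\ge1$ steps, or earlier if
\begin{equation}\label{eq:res}
\|\bB_i\Delta\bx_i+\nabla f(\bx_i)\|\le\eta\,G(\bx_i),
\end{equation}
where $\eta\in[0,1)$. The parameters $r$ and $\eta$ are called kmaxiter and ktol in~\cite{KNR}. The shift parameter $\beta_i$ is doubled until the Armijo condition
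\begin{equation}\label{eq:armijo}
f(\bx_i+\Delta\bx_i)<f(\bx_i)+\gamma\nabla f(\bx_i)^\top\Delta\bx_i
\end{equation}
holds. Let $\by=\bx_i+\Delta\bx_i$ be the resulting point.

To motivate the extrapolation, we anticipate from Section~\ref{sec:proof} that $f$ splits into two parts. One depends only on the component of $\bx$ in a subspace $\cS$ and has a nondegenerate minimizer there. The other is comparable to a sum of exponentials that must be driven to zero. Doubling the displacement $\by-\bx_0$ squares these exponentials, up to constant factors, but it spoils the component in $\cS$. We therefore want to double only the component in $\cS^\perp$. Although $\cS$ is unknown, the Hessian is of order one on $\cS$ and of order at most $G(\by)$ on $\cS^\perp$. A shift of size $G(\by)^{1/2}$ separates these two scales.

Accordingly, we set $\mu=G(\by)^{1/2}$ and $\bd_0=\by-\bx_0$, and we compute
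\begin{align}
\left(\nabla^2f(\by)+\mu\bI\right)\bd_l&=\mu\bd_{l-1}+\brho_l\quad(l=1,2), & \bz&=\by+\bd_2,\label{eq:filter}\\
\left(\nabla^2f(\bz)+G(\by)\bI\right)\bd_3&=-\nabla f(\bz)+\brho_3, & \by^+&=\bz+\bd_3.\label{eq:correct}
\end{align}
Each system is solved by CG, started at zero, until its residual satisfies $\|\brho_l\|\le G(\by)^2$. Only products with the $\bJ_k$ and their transposes are needed, and all updates stay in the row space of the linear models.

The ingredients of this step have precedents. Lengthening steps along a null space is a classical way to accelerate Newton's method at singular roots~\cite{Griewank}. That the Hessian reveals $\cS^\perp$ is the observation behind~\cite{EG}. The filter in~\eqref{eq:filter} is that of iterated Tikhonov regularization~\cite{EHN}, and~\eqref{eq:correct} is a Newton step with a gradient-norm shift~\cite{LFQY}. Algorithm~\ref{alg} gives the complete method with its two safeguards.

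\begin{algorithm}[t]
\caption{X-LSEMINK. Omitting lines 7--10 gives LSEMINK.}\label{alg}
\begin{algorithmic}[1]
\STATE Inputs: $\bx_0\in\R^n$, $\hat\beta_0>0$, $\gamma\in(0,1)$, $\eta\in[0,1)$, and $r\ge1$.
\FOR{$i=0,1,2,\ldots$, as long as $\nabla f(\bx_i)\ne\mathbf 0$}
\STATE let $\beta_i$ be the first of $\hat\beta_i,2\hat\beta_i,4\hat\beta_i,\ldots$ whose CG step $\Delta\bx_i$ satisfies~\eqref{eq:armijo}
\STATE set $\hat\beta_{i+1}=\beta_i/2$ if $\beta_i=\hat\beta_i$, and $\hat\beta_{i+1}=\beta_i$ otherwise
\STATE set $\by_i=\bx_i+\Delta\bx_i$
\STATE set $\bx_{i+1}=\by_i$
\IF{$0<G(\by_i)L(\by_i)^4\le1$}
\STATE compute $\by_i^+$ from $\by_i$ by~\eqref{eq:filter} and~\eqref{eq:correct}
\STATE if $f(\by_i^+)\le f(\by_i)$ and $G(\by_i^+)\le G(\by_i)$, reset $\bx_{i+1}=\by_i^+$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Proof of Global and Quadratic Convergence}\label{sec:proof}
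We work in exact arithmetic and exclude the trivial case $\bM=\mathbf 0$. Let $\ba_{kj}^\top$ be the $j$th row of $\bJ_k$, and let $\cX=\operatorname{range}(\bM)$ be the span of all $\ba_{kj}$. Let $\lambda$ and $\Lambda$ be the smallest nonzero and the largest eigenvalue of $\bM$, and let $\omega>0$ be an upper bound on all $\|\ba_{kj}-\ba_{kl}\|$. If $f_*$ is finite, let $\kappa$ be the smallest number in $[0,\infty]$ such that
\begin{equation}\label{eq:kappa}
F(\bx)\le\kappa\,G(\bx)\quad\text{on}\quad\cL=\{\bx:f(\bx)\le f(\bx_0)\}.
\end{equation}
For $\gamma<1/2$, we also set
\[
\sigma=1-\eta,\qquad \tau=\log(2-2\gamma),\qquad
\theta=\frac{\omega}{\lambda\tau},\qquad
K=\frac1\gamma\left(\omega+\frac{8\theta\Lambda}{\sigma}\right).
\]
A run that stops has found a minimizer, so we state our main result for infinite runs.

\begin{theorem}\label{thm:main}
Let $f$ be given by~\eqref{eq:f}, and let $\bx_0$ and $\hat\beta_0>0$ be arbitrary.
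\begin{enumerate}
\item[(a)] For all $\gamma\in(0,1)$, $\eta\in[0,1)$, and $r\ge1$, LSEMINK satisfies $f(\bx_i)\to f_*\in[-\infty,\infty)$. If $f_*$ is finite, then $F(\bx_i)=O(1/i)$. If $f_*$ is attained, then $\bx_i$ converges R-linearly to a minimizer.
\item[(b)] Let $f_*$ be finite, let $\gamma<1/2$, and suppose that the accepted steps satisfy~\eqref{eq:res}, which is automatic if $r\ge n$. Then $\kappa<\infty$, and both LSEMINK and X-LSEMINK satisfy, for all $i\ge0$,
\[
G(\bx_i)+KF(\bx_i)\le\left(1-\frac{\sigma}{4(1+K\kappa)}\right)^i
\left(G(\bx_0)+KF(\bx_0)+\frac{\sigma\hat\beta_0}{8\theta}\right).
\]
\item[(c)] Under the assumptions of (b), there are $C$ and $i_0$ such that X-LSEMINK satisfies
\[
f(\bx_{i+1})-f_*\le C\left(f(\bx_i)-f_*\right)^2\qquad\text{for all }i\ge i_0 .
\]
As $\varepsilon\to0$, it reaches $F(\bx_i)\le\varepsilon$ within $\log_2\log(1/\varepsilon)+O(1)$ iterations and $5\log_2\log(1/\varepsilon)+O(1)$ CG solves.
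\end{enumerate}
\end{theorem}

Part (a) contains the theorem of~\cite{KNR}. The proof given there passes from $\Delta\bx_i\to\mathbf 0$ to the convergence of $\bx_i$, which needs a further argument; we show that the steps are summable. In part (b), convexity gives $\kappa\le D_0$ when $\cL$ is bounded. For $\lambda=\Lambda$ and fixed $\gamma$ and $\eta$, we thus recover the rate of~\cite{Doikov} with inexact solves. Once $\kappa<\infty$ is known, the arguments of~\cite{Doikov,SJD} also give a linear rate for the methods studied there. LSEMINK needs a different proof, because its shift is not tied to the gradient norm and its residual may be almost as large as the gradient.

The proof uses the following standard facts on CG~\cite[Chapter~5]{NW},~\cite[Theorem~2.1]{Steihaug}. For a positive definite system and a zero initial guess, each CG iterate minimizes the associated quadratic over the current Krylov subspace, and its residual is orthogonal to that subspace. The iterates increase in norm and reach the solution in at most as many steps as the dimension. These facts apply to~\eqref{eq:newton} on $\cX$, because $\nabla f\in\cX$ and $\mathbf 0\preceq\nabla^2f\preceq\bM$. Hence any CG iterate $\Delta\bx\ne\mathbf 0$ for $\bB=\nabla^2f(\bx)+\beta\bM$ lies in $\cX$ and satisfies
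\begin{equation}\label{eq:cg}
-\nabla f(\bx)^\top\Delta\bx=\Delta\bx^\top\bB\Delta\bx\ge\frac{G(\bx)^2}{(1+\beta)\Lambda},\qquad
\|\Delta\bx\|\le\|\bB^\dagger\nabla f(\bx)\|\le\frac{G(\bx)}{\beta\lambda}.
\end{equation}
The first inequality follows by comparison with the first CG iterate.

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on the problem data and the inputs of Algorithm~\ref{alg}, and $a\asymp b$ if also $b\lesssim a$. Seven lemmas precede the proof of the theorem. The first two concern the remainder
\[
D(\bx,\bd)=f(\bx+\bd)-f(\bx)-\nabla f(\bx)^\top\bd .
\]
The following estimates are a form of quasi-self-concordance; compare~\cite{Bach} and the proof of~\cite[Lemma~2.7]{Doikov}.

\begin{lemma}[Linearization Error]\label{lem:lin}
For all $\bx,\bd\in\R^n$,
\begin{align}
\|\nabla f(\bx+\bd)-\nabla f(\bx)-\nabla^2f(\bx)\bd\|&\le\omega D(\bx,\bd),\label{eq:lin}\\
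D(\bx,\bd)&\le\tfrac12e^{\omega\|\bd\|}\,\bd^\top\nabla^2f(\bx)\bd.\label{eq:stab}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Both inequalities can be summed over $k$, so we take one model with weight one. Let $\bp$ and $\bp'$ be the softmax vectors at $\bx$ and $\bx+\bd$, and put $t_j=\log(p_j'/p_j)$. Then $\bt-\bJ\bd$ is a multiple of $\one$, and $D=-\bp^\top\bt$. Hence $(\bH\bJ\bd)_j=p_jt_j+Dp_j$, and
\[
\bp'-\bp-\bH\bJ\bd=\bh-D\bp,\qquad h_j=p_j\left(e^{t_j}-1-t_j\right).
\]
Both $\bh$ and $D\bp$ are nonnegative with sum $D$. Thus $\bJ^\top(\bh-D\bp)$ is $D$ times the difference of two convex combinations of rows of $\bJ$, which proves~\eqref{eq:lin}.

For $\alpha\in[0,1]$, we have $p_j(\bx+\alpha\bd)\le e^{\omega\|\bd\|}p_j(\bx)$. Since $\bd^\top\nabla^2f\,\bd=\min_{c\in\R}\sum_jp_j(\ba_j^\top\bd-c)^2$, this quadratic form grows by at most the same factor along the segment. Taylor's formula gives~\eqref{eq:stab}.
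\end{proof}

\begin{lemma}[Acceptance of a Step]\label{lem:accept}
A trial step passes~\eqref{eq:armijo} if $\beta\ge1/(1-\gamma)$. Hence $\beta_i\le\bar\beta:=\max\{\hat\beta_0,2/(1-\gamma)\}$ for all $i$. For $\gamma<1/2$, a trial step also passes if $\omega\|\Delta\bx\|\le\tau$, and in particular if $\beta\ge\theta G(\bx)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:accept}]
By~\eqref{eq:cg}, the test is equivalent to $D(\bx,\Delta\bx)<(1-\gamma)\Delta\bx^\top\bB\Delta\bx$. Note that $\Delta\bx^\top\bM\Delta\bx>0$. The first claim follows from $D\le\frac12\Delta\bx^\top\bM\Delta\bx$, and the bound on $\beta_i$ follows by induction. If $\omega\|\Delta\bx\|\le\tau$, then~\eqref{eq:stab} gives $D\le(1-\gamma)\Delta\bx^\top\nabla^2f(\bx)\Delta\bx$, so the test is passed. The last claim follows from~\eqref{eq:cg}.
\end{proof}

We next describe $f$ at infinity. The splitting below is known from the theory of exponential families~\cite{BN,Geyer} and from the analysis of boosting and logistic regression~\cite{MRS,Telgarsky,JT}, where error bounds related to~\eqref{eq:kappa} also appear. We prove the version that we need.

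All gradients of $f$ lie in the compact polytope
\[
\mathcal P=\Big\{\sum_kw_k\bJ_k^\top(\bq_k-\bc_k):\ \bq_k\ge\mathbf 0,\ \one^\top\bq_k=1\Big\}.
\]
If $f_*$ is finite, then $G^2\le2\Lambda F$ by smoothness, so $\mathbf 0\in\mathcal P$. Conversely, suppose that $\bq=(\bq_k)_k$ represents $\mathbf 0\in\mathcal P$, and put $\bu_{kj}=\ba_{kj}-\bJ_k^\top\bq_k$. Then
\begin{equation}\label{eq:centered}
f(\bx)=\sum_kw_k\log\sum_j\exp(\bu_{kj}^\top\bx+b_{kj}),\qquad \sum_jq_{kj}\bu_{kj}=\mathbf 0\quad\text{for each }k,
\end{equation}
so $f\ge\sum_kw_k\bq_k^\top\bb_k$. Therefore $f_*$ is finite if and only if $\mathbf 0\in\mathcal P$.

In the remaining five lemmas, $f_*$ is finite. We fix a representation $\bq$ whose support $\cI=\{(k,j):q_{kj}>0\}$ is maximal. Let $\cS$ be the span of $\{\bu_{kj}:(k,j)\in\cI\}$, and let $\bP$ be the orthogonal projector onto $\cS\subseteq\cX$. Write the $k$th sum of exponentials in~\eqref{eq:centered} as $Z_k+E_k$, where $Z_k$ collects the terms with $(k,j)\in\cI$. Define
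\[
\bar f(\bx)=\sum_kw_k\log Z_k(\bx)=\bar f(\bP\bx),\qquad E(\bx)=\sum_kE_k(\bx).
\]

\begin{lemma}[Splitting]\label{lem:split}
On $\cS$, the function $\bar f$ is coercive and has a positive definite Hessian, so it has a unique minimizer $\bar\bx\in\cS$. There is $\bv\in\cS^\perp$ with $\bu_{kj}^\top\bv\le-1$ for all $(k,j)\notin\cI$. Moreover, $f_*=\bar f(\bar\bx)$, and $f_*$ is attained if and only if $E\equiv0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $\mathbf 0\ne\bd\in\cS$. For each $k$, the numbers $\bu_{kj}^\top\bd$ with $(k,j)\in\cI$ have mean zero under the positive weights $q_{kj}$, so their maximum is nonnegative. For some $k$ they are not all zero. For this $k$ their maximum is positive, which gives coercivity. They are also not all equal, so their variance under any positive weights is positive. This gives $\bd^\top\nabla^2\bar f\,\bd>0$.

Suppose that no $\bv$ exists. We apply Gordan's alternative to the vectors $(\bI-\bP)\bu_{kj}$, $(k,j)\notin\cI$. It yields numbers $t_{kj}\ge0$, not all zero, with $\sum_{(k,j)\notin\cI}t_{kj}\bu_{kj}\in\cS$. Choose real $t_{kj}$ for $(k,j)\in\cI$ such that $\sum_{k,j}t_{kj}\bu_{kj}=\mathbf 0$. For small $\alpha>0$, the vectors
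\[
\bq_k+\frac{\alpha}{w_k}\left(\bt_k-(\one^\top\bt_k)\bq_k\right)
\]
represent $\mathbf 0\in\mathcal P$ with a strictly larger support, a contradiction.

Finally, $f\ge\bar f\ge\bar f(\bar\bx)$ and $f(\bar\bx+\alpha\bv)\to\bar f(\bar\bx)$ as $\alpha\to\infty$. If $E\equiv0$, then $f=\bar f$. Otherwise $f>\bar f$ everywhere.
\end{proof}

\begin{lemma}[Error Bounds]\label{lem:eb}
Let $s(\bx)=\|\bP\bx-\bar\bx\|$. There is $R\ge1$ such that $\cL\subseteq\Omega:=\{\bx:s(\bx)\le R,\ E(\bx)\le R\}$. On $\Omega$, the Hessian $\nabla^2\bar f$ is uniformly positive definite on $\cS$, we have $p_{kj}\gtrsim1$ for $(k,j)\in\cI$, and
\begin{gather}
\|\nabla f-\nabla\bar f\|+\|\nabla^2f-\nabla^2\bar f\|\lesssim E,\label{eq:pert}\\
\|\nabla\bar f\|\asymp s,\qquad F\asymp s^2+E,\qquad G\asymp s+E.\label{eq:eb}
\end{gather}
In particular, $\kappa<\infty$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:eb}]
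On $\cL$ we have $\bar f\le f(\bx_0)$, so $s$ is bounded by coercivity. Wherever $s$ is bounded, $Z_k\asymp1$. Since
\begin{equation}\label{eq:diff}
f-\bar f=\sum_kw_k\log(1+E_k/Z_k)
\end{equation}
is at most $F(\bx_0)$ on $\cL$, the function $E$ is bounded there too. This gives $R$.

Now consider $\Omega$. The set $\bP\Omega$ lies in a compact ball of $\cS$ centered at $\bar\bx$. By Lemma~\ref{lem:split}, $\nabla^2\bar f$ is bounded and uniformly positive definite on $\cS$ over this ball. Thus $\|\nabla\bar f\|\asymp s$ and $\bar f-f_*\asymp s^2$. Together with~\eqref{eq:diff}, this gives $F\asymp s^2+E$. The bound on $p_{kj}$ holds because the exponents indexed by $\cI$ are bounded and $Z_k+E_k\asymp1$.

By~\eqref{eq:centered}, $\nabla f$ and $\nabla^2f$ are weighted sums of the means and covariances of the $\bu_{kj}$ under $\bp_k$. The derivatives of $\bar f$ are the same polynomial expressions, with $\bp_k$ conditioned on $\cI$. Conditioning changes $\bp_k$ by $2E_k/(Z_k+E_k)$ in the $1$-norm, which proves~\eqref{eq:pert}. It follows that $G\lesssim s+E$. Conversely,
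\[
\|\bv\|\,G\ge-\bv^\top\nabla f\ge\sum_{(k,j)\notin\cI}w_kp_{kj}\gtrsim E,
\]
and then $s\lesssim\|\nabla\bar f\|\lesssim G+E\lesssim G$. Since $s\le R$, we conclude that $F\lesssim G$.
\end{proof}

The next lemma bounds the steps independently of the shift. It uses the following fact~\cite{BT}. If $\bA$ has full column rank, then the least squares solution of $\bA\bd\approx\bh$ with any positive row weights is a convex combination of the vectors $\bA_T^{-1}\bh_T$. Here $T$ runs over the sets of rows for which $\bA_T$ is square and invertible.

\begin{lemma}[Step Length]\label{lem:step}
For all $\bx\in\cL$ and $\beta>0$, every CG iterate for the shift $\beta\bM$ or $\beta\bI$ satisfies $\|\Delta\bx\|\lesssim1$. If $f_*$ is attained, then $\|\Delta\bx\|\lesssim G(\bx)$. The constants do not depend on $\beta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
As the CG iterates increase in norm, it suffices to bound the exact solution $\bd\in\cX$. Put $\xi_{kj}=q_{kj}/p_{kj}$. These numbers are bounded on $\cL$ by Lemma~\ref{lem:eb}. We have
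\[
\bH_k\boldsymbol\xi_k=\bq_k-\bp_k,\qquad
\bH_k=\sum_{j<l}p_{kj}p_{kl}(\be_j-\be_l)(\be_j-\be_l)^\top .
\]
Thus $-\nabla f=\sum_kw_k\bJ_k^\top\bH_k\boldsymbol\xi_k$, and~\eqref{eq:newton} is the normal equation of
\[
\min_{\bd\in\cX}\ \sum_k\sum_{j<l}w_kp_{kj}p_{kl}\left((\ba_{kj}-\ba_{kl})^\top\bd-\xi_{kj}+\xi_{kl}\right)^2+\beta\sum_{k,j}w_k(\ba_{kj}^\top\bd)^2 .
\]
In an orthonormal basis of $\cX$, this problem has a fixed matrix of full column rank, positive weights, and a bounded right-hand side. The fact above gives $\|\bd\|\lesssim1$.

If $f_*$ is attained, then $f=\bar f$. By Lemma~\ref{lem:eb}, there is $\bh\in\cS$ with $\nabla^2f(\bx)\bh=-\nabla f(\bx)$ and $\|\bh\|\lesssim G(\bx)$. The vector $\bd$ minimizes $(\bd-\bh)^\top\nabla^2f(\bx)(\bd-\bh)+\beta\bd^\top\bM\bd$ over $\cX$. Comparison with $\bh$ gives $\lambda\|\bd\|^2\le\Lambda\|\bh\|^2$.

For the shift $\beta\bI$, replace the penalty by $\beta\|\bd\|^2$ in both arguments.
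\end{proof}

Neither the gradient norm nor the shift parameter is monotone along a run. A suitable combination of the two with the function value is.

\begin{lemma}[Potential Decrease]\label{lem:pot}
Under the assumptions of Theorem~\ref{thm:main}(b), put $\Psi_i=G(\bx_i)+\sigma\hat\beta_i/(8\theta)$. Then both methods satisfy
\begin{equation}\label{eq:pot}
\Psi_{i+1}+KF(\bx_{i+1})\le\left(1-\frac\sigma4\right)\Psi_i+KF(\bx_i)
\qquad\text{and}\qquad G(\by_i)\lesssim G(\bx_i).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
Write $G_i=G(\bx_i)$, $\alpha_i=\hat\beta_i/\theta$, and $\delta_i=f(\bx_i)-f(\by_i)$. Either $\beta_i=\hat\beta_i$, or $\beta_i/2$ was rejected, in which case $\beta_i<2\theta G_i$ by Lemma~\ref{lem:accept}. In both cases,
\begin{equation}\label{eq:beta}
\beta_i\le\theta(\alpha_i+2G_i),\qquad \alpha_{i+1}\le\tfrac12\alpha_i+2G_i .
\end{equation}
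By~\eqref{eq:armijo} and~\eqref{eq:cg}, we have $D(\bx_i,\Delta\bx_i)\le\Delta\bx_i^\top\bB_i\Delta\bx_i\le\delta_i/\gamma$. The linearized gradient $\nabla f(\bx_i)+\nabla^2f(\bx_i)\Delta\bx_i$ equals the residual in~\eqref{eq:res} minus $\beta_i\bM\Delta\bx_i$. Hence~\eqref{eq:lin} gives
\begin{equation}\label{eq:grec}
G(\by_i)\le\eta G_i+\beta_i\|\bM\Delta\bx_i\|+\omega\delta_i/\gamma .
\end{equation}
The second claim follows, since $\beta_i\|\bM\Delta\bx_i\|\le\Lambda G_i/\lambda$ by~\eqref{eq:cg} and $\delta_i\le F(\bx_i)\le\kappa G_i$.

For the first claim, we use $\beta_i\|\bM\Delta\bx_i\|^2\le\Lambda\,\Delta\bx_i^\top\bB_i\Delta\bx_i$, then~\eqref{eq:beta}, and then the inequality of arithmetic and geometric means:
\[
\beta_i\|\bM\Delta\bx_i\|\le\left((\alpha_i+2G_i)\,\frac{\theta\Lambda\delta_i}{\gamma}\right)^{1/2}
\le\frac{\sigma}{32}(\alpha_i+2G_i)+\frac{8\theta\Lambda}{\gamma\sigma}\,\delta_i .
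\]
We insert this in~\eqref{eq:grec} and add $\sigma/8$ times the second inequality in~\eqref{eq:beta} to obtain
\[
G(\by_i)+\frac\sigma8\alpha_{i+1}
\le\left(1-\frac{11\sigma}{16}\right)G_i+\frac{3\sigma}{32}\alpha_i+K\delta_i
\le\left(1-\frac\sigma4\right)\Psi_i+K\delta_i .
\]
Both methods ensure $G(\bx_{i+1})\le G(\by_i)$ and $F(\bx_{i+1})\le F(\bx_i)-\delta_i$, which completes the proof.
\end{proof}

The last lemma shows that the extrapolation squares the error.

\begin{lemma}[Extrapolation]\label{lem:extra}
There is $\varepsilon_0>0$ such that, for every $\by\in\cL$ with $0<G(\by)\le\varepsilon_0$ and $G(\by)L(\by)^4\le1$, the point $\by^+$ of~\eqref{eq:filter}--\eqref{eq:correct} satisfies
\[
F(\by^+)\lesssim F(\by)^2,\qquad G(\by^+)\lesssim G(\by)^{3/2},\qquad L(\by^+)\lesssim L(\by).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
In this proof, $G$, $L$, $s$, and $E$ without an argument are evaluated at $\by$. We will decrease $\varepsilon_0\le1$ finitely many times, and no implied constant depends on it. Put $t=s+EL$. By~\eqref{eq:eb} and $GL^4\le1$,
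\begin{equation}\label{eq:t}
E\lesssim G\lesssim t\lesssim GL\le G^{3/4}.
\end{equation}

\emph{Step 1: the filter.} Since $\nabla^2f(\by)\succeq\mathbf 0$, equation~\eqref{eq:filter} gives $\|\bd_l\|\le\|\bd_{l-1}\|+G^{3/2}$. Thus $\|\bd_l\|\lesssim L$ for $l=1,2$. With $\bA=\nabla^2\bar f(\by)$ and~\eqref{eq:pert}, we can rewrite~\eqref{eq:filter} as
\[
(\bA+\mu\bI)\bd_l=\mu\bd_{l-1}+\bzeta_l,\qquad\|\bzeta_l\|\lesssim G^2+EL\lesssim t .
\]
The matrix $\bA=\bP\bA\bP$ is uniformly positive definite on $\cS$. Projecting onto $\cS$ and onto $\cS^\perp$ therefore gives
\[
\|\bP\bd_l\|\lesssim\mu\|\bP\bd_{l-1}\|+t,\qquad
\|(\bI-\bP)(\bd_l-\bd_{l-1})\|\lesssim t/\mu\lesssim G^{1/4}.
\]
Moreover, $\|\bP\bd_0\|\le s(\by)+s(\bx_0)\le2R$. Consequently,
\[
\|\bP\bd_2\|\lesssim\mu^2+t\lesssim t,\qquad \|\bd_2-\bd_0\|\lesssim1 .
\]
The second bound shows that $\bz-2\by=\bd_2-\bd_0-\bx_0$ is bounded. Hence, for all $(k,j)$,
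\[
\exp(\bu_{kj}^\top\bz+b_{kj})
=\left[\exp(\bu_{kj}^\top\by+b_{kj})\right]^2\exp\left(\bu_{kj}^\top(\bz-2\by)-b_{kj}\right)
\lesssim\left[\exp(\bu_{kj}^\top\by+b_{kj})\right]^2 .
\]
We sum over $(k,j)\notin\cI$ and use $s(\bz)\le s+\|\bP\bd_2\|$ to get
\begin{equation}\label{eq:z}
E(\bz)\lesssim E^2,\qquad s(\bz)\lesssim t .
\end{equation}

\emph{Step 2: the correction.} For small $\varepsilon_0$,~\eqref{eq:t} and~\eqref{eq:z} place $\bz$ in $\Omega$. With $\bA'=\nabla^2\bar f(\bz)$ and~\eqref{eq:pert} at $\bz$, equation~\eqref{eq:correct} becomes
\[
(\bA'+G\bI)\bd_3=-\nabla\bar f(\bz)+\bzeta_3,\qquad\|\bzeta_3\|\lesssim G^2(1+\|\bd_3\|).
\]
The inverse of $\bA'+G\bI$ is bounded on $\cS$ and has norm at most $1/G$ on $\R^n$. Since $\nabla\bar f(\bz)\in\cS$ and $\|\nabla\bar f(\bz)\|\lesssim t$, we obtain $\|\bd_3\|\lesssim t+G(1+\|\bd_3\|)$. For small $\varepsilon_0$, this yields $\|\bd_3\|\lesssim t$ and $\|\bzeta_3\|\lesssim G^2$. The third derivatives of $\bar f$ are bounded, being polynomials in probabilities. Thus
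\[
\|\nabla\bar f(\by^+)\|\lesssim\|\nabla\bar f(\bz)+\bA'\bd_3\|+\|\bd_3\|^2
=\|\bzeta_3-G\bd_3\|+\|\bd_3\|^2\lesssim t^2 .
\]
Because $\|\bd_3\|\lesssim t\lesssim1$, the bounds~\eqref{eq:z} also hold at $\by^+$. Hence $\by^+\in\Omega$ for small $\varepsilon_0$, and the first relation in~\eqref{eq:eb} improves them to
\[
E(\by^+)\lesssim E^2,\qquad s(\by^+)\lesssim t^2 .
\]

\emph{Step 3: the three estimates.} Since $EL^4\lesssim GL^4\le1$, we have $t^4\lesssim s^4+E^4L^4\lesssim s^4+E^2$. Now~\eqref{eq:eb} and~\eqref{eq:t} give
\[
F(\by^+)\lesssim t^4+E^2\lesssim(s^2+E)^2\lesssim F(\by)^2,\qquad
G(\by^+)\lesssim t^2+E^2\lesssim G^{3/2}.
\]
Finally, $L(\by^+)\le L+\|\bd_2\|+\|\bd_3\|\lesssim L$.
\end{proof}

It remains to combine the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All $\bx_i$ and $\by_i$ lie in $\cL$, because neither method increases $f$.

(a) By~\eqref{eq:armijo},~\eqref{eq:cg}, and Lemma~\ref{lem:accept},
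\begin{equation}\label{eq:dec}
f(\bx_i)-f(\bx_{i+1})\ge c\,G(\bx_i)^2,\qquad c=\frac{\gamma}{(1+\bar\beta)\Lambda}.
\end{equation}
If $f_*=-\infty$, then $G\ge\operatorname{dist}(\mathbf 0,\mathcal P)>0$, so $f(\bx_i)\to-\infty$. If $f_*$ is finite, then~\eqref{eq:kappa} gives $F(\bx_{i+1})\le F(\bx_i)-cF(\bx_i)^2/\kappa^2$. Thus $1/F(\bx_i)$ grows by at least $c/\kappa^2$ per step, and $F(\bx_i)\le\kappa^2/(ci)$.

If $f_*$ is attained, then $E\equiv0$ and $F\asymp G^2$ by~\eqref{eq:eb}. Now~\eqref{eq:dec} shows that $F(\bx_i)$ and $G(\bx_i)$ decay geometrically. By Lemma~\ref{lem:step}, so does $\|\Delta\bx_i\|$. Hence $\bx_i$ converges R-linearly, and its limit is a minimizer by continuity.

(b) Lemma~\ref{lem:eb} gives $\kappa<\infty$. Put $\Phi_i=\Psi_i+KF(\bx_i)$. By~\eqref{eq:kappa}, we have $\Phi_i\le(1+K\kappa)\Psi_i$. Lemma~\ref{lem:pot} then gives
\[
\Phi_{i+1}\le\Phi_i-\frac\sigma4\Psi_i\le\left(1-\frac{\sigma}{4(1+K\kappa)}\right)\Phi_i ,
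\]
which implies the stated bound.

(c) By (b) and~\eqref{eq:pot}, both $G(\by_i)$ and $F(\by_i)$ decay geometrically. Since the run is infinite, $G(\by_i)>0$. Call $i$ \emph{active} if $G(\by_i)L(\by_i)^4\le1$.

Suppose that only finitely many indices are active. Then $\bx_{i+1}=\by_i$ for all large $i$, so $L(\by_i)=O(i)$ by Lemma~\ref{lem:step}. Hence $G(\by_i)L(\by_i)^4\to0$, a contradiction. There are thus infinitely many active indices.

For every sufficiently large active $i$, Lemma~\ref{lem:extra} applies and shows that $\by_i^+$ passes both tests in line~9. Therefore $\bx_{i+1}=\by_i^+$ and
\begin{equation}\label{eq:quad}
F(\bx_{i+1})\le CF(\by_i)^2\le CF(\bx_i)^2,
\end{equation}
with $C$ independent of $i$. Furthermore, Lemmas~\ref{lem:step},~\ref{lem:pot}, and~\ref{lem:extra} give
\[
G(\by_{i+1})L(\by_{i+1})^4\lesssim G(\by_i^+)L(\by_i^+)^4\lesssim G(\by_i)^{3/2}L(\by_i)^4\le G(\by_i)^{1/2}.
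\]
The right-hand side tends to zero, so the successor of every sufficiently large active index is active. Hence all large $i$ are active, and~\eqref{eq:quad} holds from some $i_0$ on.

Enlarge $i_0$ so that $CF(\bx_{i_0})\le1/e$. Then $CF(\bx_{i_0+l})\le\exp(-2^l)$, which gives the iteration count. In the first $i$ iterations, the shift parameter is halved at most $i$ times and never exceeds $\bar\beta$. It is therefore doubled at most $i+\log_2(\bar\beta/\hat\beta_0)$ times. Each iteration uses at most four solves, plus one per doubling. The total is at most $5i+\log_2(\bar\beta/\hat\beta_0)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We give two lower bounds that separate the three rates in Theorem~\ref{thm:main}. The first shows that the quadratic rate cannot be obtained by tuning the shift. The second shows that the linear rate can fail without the residual condition~\eqref{eq:res}.

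\subsection{Lower Bound 1: Arbitrary Shift Parameters}
The following bound holds on every problem with a finite infimum and no minimizer. It covers LSEMINK as well as the gradient-regularized Newton method of~\cite{Doikov} with the metric $\bM$ or $\bI$. For matrix scaling, lower bounds for methods with bounded updates are given in~\cite{He}. Here the boundedness of the updates comes from Lemma~\ref{lem:step}.

\begin{proposition}\label{prop:barrier}
Let $f_*$ be finite and not attained. Let $\bx_{i+1}=\bx_i+t_i\Delta\bx_i$ be a sequence in $\cL$, where $t_i\in[0,1]$ and $\Delta\bx_i$ is an exact or truncated CG solution of the Newton system with shift $\beta_i\bM$ or $\beta_i\bI$. There are $c,C>0$, depending only on the problem data and $\bx_0$, such that $F(\bx_i)\ge c\,e^{-Ci}$ for all $i$ and all choices of $\beta_i>0$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
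Lemma~\ref{lem:step} gives $\|\bx_i-\bx_0\|\lesssim i$. By Lemma~\ref{lem:split}, there is a pair $(k,j)\notin\cI$. By~\eqref{eq:eb}, $F(\bx_i)\gtrsim\exp(\bu_{kj}^\top\bx_i+b_{kj})$.
\end{proof}

On each such problem, these methods need $\Omega(\log(1/\varepsilon))$ iterations, whereas X-LSEMINK needs $O(\log\log(1/\varepsilon))$.

\subsection{Lower Bound 2: Capped Krylov Dimension}
The next example perturbs the two-cycles of steepest descent and restarted CG on quadratics, which were studied by Akaike~\cite{Akaike} and Forsythe~\cite{Forsythe}. A lower bound of the same order for boosting is due to Telgarsky~\cite{Telgarsky}.

\begin{proposition}\label{prop:cap}
Let $r\ge1$ and $\gamma<1/2$. For $\bx=(\chi_0,\ldots,\chi_r)\in\R^{r+1}$, let
\[
f(\bx)=\log(1+e^{\chi_0})+\sum_{j=1}^rj\log(e^{\chi_j}+e^{-\chi_j}).
\]
There are $\bx_0$ and $\hat\beta_0,\eta,c>0$ such that LSEMINK with at most $r$ CG steps per solve satisfies $F(\bx_i)\ge c/(i+1)$ for all $i$.
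\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:cap}]
In this proof, implied constants depend only on $r$ and $\gamma$. The gradient $\bg$ has entries $g_0=e^{\chi_0}/(1+e^{\chi_0})$ and $g_j=j\tanh\chi_j$. The shifted Hessian is $\bB=\operatorname{diag}(t_0,\ldots,t_r)$, where
\[
t_0=g_0-g_0^2+\beta,\qquad t_j=j-g_j^2/j+2j\beta\quad(j\ge1).
\]
The mixed third derivatives vanish, and $|\partial_j^3f|\le2|g_j|$. Put $\pi_j=\prod_{l\ne j}(t_j-t_l)$. Let $\varphi_j(a)$ be the value of $\log|\pi_0/\pi_j|$ at the nodes $(a,1,\ldots,r)$, which is smooth near $a=0$. Define
\[
\nu_j(\bx)=\log|g_j/g_0|-\tfrac12\varphi_j(g_0),\qquad j=1,\ldots,r .
\]
Consider one iteration at a point with $\max_j|\nu_j|\le1$, and with $G$ and the trial value $\beta$ sufficiently small. Then $|g_j|\asymp G$ for all $j$.

Let $\bA=\operatorname{diag}(0,1,\ldots,r)$. If $\bh$ has no zero entry, then the Krylov subspace $\mathcal K_r(\bA,\bh)$ has dimension $r$. It does not contain the null vector $\be_0$ of $\bA$, because no nonzero polynomial of degree less than $r$ vanishes at $1,\ldots,r$. Hence $\bA$ is positive definite on this subspace. The vectors $\bg/G$ lie in a compact set of such $\bh$, and $\|\bB-\bA\|=O(\beta+G)$. By continuity, $\bB$ is uniformly positive definite on $\mathcal K_r(\bB,\bg)$.

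By the identity in~\eqref{eq:cg}, each of the first $r$ CG iterates therefore has $\|\Delta\bx\|=O(G)$. Its residual $\brho=\bg+\bB\Delta\bx$ has $\rho_0=g_0(1+O(\beta+G))$. For sufficiently small $\eta$, CG thus takes exactly $r$ steps. The step is accepted at once by Lemma~\ref{lem:accept}.

The final residual is orthogonal to $\mathcal K_r(\bB,\bg)$, so $\sum_j\rho_jg_jt_j^l=0$ for $0\le l<r$. The null space of this Vandermonde system is spanned by $(1/\pi_j)_j$. Hence
\[
\rho_jg_j\pi_j=\rho_0g_0\pi_0\quad\text{and}\quad|\rho_j|\asymp G\qquad\text{for all }j .
\]
The gradient at $\bx'=\bx+\Delta\bx$ is $\bg'=\brho-\beta\bM\Delta\bx+O(G^3)$, so $g_j'=\rho_j(1+O(\beta+G^2))$. It follows that
\[
\log|g_j'/g_0'|=-\log|g_j/g_0|+\varphi_j(g_0)+O(\beta+G^2).
\]
Since $\chi_0$ changes by $O(G)$, we also have $g_0'=g_0+O(G^2)$. Consequently,
\begin{equation}\label{eq:cycle}
\nu_j(\bx')=-\nu_j(\bx)+O(\beta+G^2),\qquad 1/g_0'\le1/g_0+O(1).
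\end{equation}

Choose $\bx_0$ with all $\nu_j(\bx_0)=0$ and with $g_0$ small, so that $F(\bx_0)$ is small, and choose $\hat\beta_0$ small. By~\eqref{eq:dec}, $\sum_iG(\bx_i)^2=O(F(\bx_0))$. As long as no trial is rejected, $\beta_i=2^{-i}\hat\beta_0$. The accumulated error in the first relation of~\eqref{eq:cycle} is therefore $O(\hat\beta_0+F(\bx_0))$, which we may take to be less than one. By induction, the analysis above applies at every iterate. The second relation then gives $g_0(\bx_i)\ge c/(i+1)$ for some $c>0$. Finally, $F\ge-\log(1-g_0)\ge g_0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that the convergence theory of LSEMINK does not need a minimizer. When the infimum is finite, the error is $O(1/i)$ under any cap on the Krylov dimension, and it decays linearly under any fixed relative residual below one if $\gamma<1/2$. Neither order can be improved in general. X-LSEMINK doubles the part of the displacement along which the Hessian is nearly singular, and this restores quadratic convergence on every problem that is bounded from below. Our results assume exact arithmetic, and we have not tested the method numerically. The index at which the quadratic phase begins depends on the problem, and a sharp bound on it remains open.

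\end{document}
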